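# Banach spaces on which KKT points of nonsmooth vector problems are stable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Durea, Dutta and Tammer proved that, in finite dimensions and under a qualification condition, limits of approximate KKT points of nonsmooth vector problems with Lipschitz-like objective are KKT points. We determine the Banach spaces in which their theorems hold for all data, using the sequential Mordukhovich coderivative and ordering cones with nonempty interior. For Lipschitz constraints this happens exactly when both image spaces are finite dimensional and the dual ball of the decision space, in its weak* topology, is sequentially compact and has the diagonal property $\alpha_4$. The least density of a decision space violating this condition is $\min\{\mathfrak b,\mathfrak s\}$, and among Asplund spaces it is $\mathfrak b$. Whether all Asplund spaces of density $\aleph_1$ satisfy it is therefore independent of ZFC. For set-valued constraints, stability holds exactly when all three spaces are finite dimensional.

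**Key words:** vector optimization · (approximate) KKT points · coderivatives · Asplund spaces · weak* sequential convergence

**Mathematics Subject Classification (2020):** 90C29 · 49J52 · 46B26 · 03E17

## 1 Introduction

The purpose of this paper is to find all Banach spaces in which KKT points of nonsmooth vector optimization problems are stable under limits. The question comes from the work of Durea, Dutta and Tammer [7]. They define $\varepsilon$-KKT points through the Mordukhovich coderivative and show, under a qualification condition, that a limit of $\mu_n$-KKT points with $\mu_n\to\varepsilon$ is an $\varepsilon$-KKT point. Their smooth results allow any normed decision space, and assume weak* sequential compactness of the dual balls of the image spaces. Their nonsmooth results are stated in finite dimensions, chiefly for simplicity. Coderivative calculus is available in all Asplund spaces, and the underlying multiplier rules come from the infinite dimensional paper [6]. One might therefore expect stability to extend to Asplund spaces. We show that it does not, and we identify the condition which is needed.

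The closest earlier results concern closedness of limiting subdifferentials. Borwein and Fitzpatrick [3] and Mordukhovich and Shao [12] compared the sequential and topological limiting constructions. Their results give a closed graph for the subdifferential of a locally Lipschitz function on a weakly compactly generated (WCG) Asplund space; see also [11, Subsection 3.2.3]. Two negative examples are well known. Fitzpatrick found a closed subset of a Hilbert space with a limiting normal cone that is not norm closed [11, Example 1.7]. On $C[0,\omega_1]$ there is a concave Lipschitz function with a subdifferential that is not weak* closed ([3], [11, Example 3.61]). Neither example decides whether the stationary points of a real Lipschitz function form a closed set. The first relies on unbounded normals. The second is detected only by nets, and we shall see that KKT points are in fact stable on $C[0,\omega_1]$.

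We prove that stationary sets of all locally Lipschitz functions on $X$ are closed if and only if the dual ball of $X$ has Arhangel'skii's property $\alpha_4$ in the weak* topology. This property is well studied in topology [8, 13, 14]. A related property of convex subsets of dual spaces was considered by Avilés, Martínez-Cervantes and Rodríguez [1, Section 5]. We borrow several topological devices from these papers and indicate where they are used. To our knowledge, the characterizations below and the scalar Lipschitz counterexamples on Asplund spaces are new.

There are three main sections. Section 2 treats scalar functions and constructs functions with prescribed limiting subgradients. Section 3 gives the exact range of validity of the two nonsmooth stability theorems of [7]. Section 4 decides the resulting condition for several classes of spaces and finds the least density of a counterexample. It also shows that every subset of the Cantor set is the stationary set of a locally Lipschitz function on some Asplund space.

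## 2 The scalar case

Throughout the paper $X,Y,Z,W$ are nonzero real Banach spaces, products carry the sum norm, and $\mathbb N=\{1,2,\dots\}$. The closed unit ball of $X$ is $\mathbb B_X$, and $w^*$ is the weak* topology. We fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$, and we write $s(x):=\langle e^*,x\rangle$.

We use the following constructions from [11, Chapter 1].

**Definition 2.1** *Let $x\in\Omega\subset X$ and $\eta\ge0$. The set of $\eta$-normals to $\Omega$ at $x$ is*
$$\widehat N_\eta(\Omega,x):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\in\Omega,\,u\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\eta\Big\}.$$
*The limiting normal cone $N(\Omega,x)$ consists of the $w^*$-limits of sequences $x_k^*\in\widehat N_{\eta_k}(\Omega,x_k)$ with $\eta_k\to0$ and $x_k\to x$ in $\Omega$. The coderivative of $F:X\rightrightarrows Y$ at $(x,y)\in\operatorname{Gr}F$ is given by*
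$$D^*F(x,y)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(x,y))\}.$$

For closed sets in Asplund spaces one may take $\eta_k=0$, so these definitions extend those of [7]. We omit $y$ when $F$ is single-valued. For a locally Lipschitz $f:X\to\mathbb R$, the limiting subdifferential is $\partial f(x)=D^*f(x)(1)$, and $x$ is *stationary* if $0\in\partial f(x)$. If $\theta$ is of class $C^1$, then $\partial(f+\theta)(x)=\partial f(x)+\nabla\theta(x)$ (see [11, Section 1.3]).

Let $h:X\to W$ be $L$-Lipschitz near $x$. Directly from the definition, $(x^*,-w^*)\in\widehat N_\eta(\operatorname{Gr}h,(x,h(x)))$ implies
$$\liminf_{u\to x}\frac{\langle w^*,h(u)-h(x)\rangle-\langle x^*,u-x\rangle}{\|u-x\|}\ge-(1+L)\eta. \tag{1}$$
Conversely, if $w^*\circ h$ has Fréchet derivative $x^*$ at $x$, then $(x^*,-w^*)$ is a $0$-normal to the graph. In particular, $D^*h(x)(w^*)=\{w^*\circ A\}$ when $h$ is continuous and affine with linear part $A$.

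A linear isomorphism changes $\eta$ by at most a constant factor, so it transports limiting normals. Similarly, for a locally Lipschitz $f:X\to\mathbb R$ and $w\in W$,
$$D^*(f(\cdot)w)(x)(w^*)=\langle w^*,w\rangle\,\partial f(x)\qquad\text{if }\langle w^*,w\rangle>0. \tag{2}$$
Indeed, $(u,r)\mapsto(u,rw)$ is an isomorphic embedding which carries $\operatorname{Gr}f$ onto the graph of $f(\cdot)w$. Up to a constant factor in $\eta$, a pair $(u^*,-v^*)$ is thus an $\eta$-normal to the latter graph exactly when $(u^*,-\langle v^*,w\rangle)$ is one to the former. Passing to limits gives (2); for the inclusion $\supset$ take $v^*$ to be a multiple of $w^*$.

The map $F$ is *Lipschitz-like* at $(\bar x,\bar y)\in\operatorname{Gr}F$ with constant $L$ if there are open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that $F(x)\cap V\subset F(u)+L\|x-u\|\mathbb B_Y$ for all $x,u\in U$.

Two assumptions on the decision space will occur:

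$(A_X)$ the ball $\mathbb B_{X^*}$ is $w^*$ sequentially compact;

$(D_X)$ if $(x^*_{n,k})_{n,k\in\mathbb N}$ is a bounded family in $X^*$ and $w^*\text{-}\lim_k x^*_{n,k}=0$ for every $n$, then there are indices $n_j\to\infty$ and $k_j$ with $w^*\text{-}\lim_j x^*_{n_j,k_j}=0$.

Assumption $(D_X)$ is property $\alpha_4$ for $(\mathbb B_{X^*},w^*)$. We call $(x^*_{n,k})_k$ the $n$-th *row* of the family, and a sequence $(x^*_{n_j,k_j})_j$ with $n_j\to\infty$ a *diagonal*.

**Lemma 2.2** *Let $Y$ be finite dimensional and let $F:X\rightrightarrows Y$ be Lipschitz-like at $(\bar x,\bar y)$ with constant $L$. Suppose that $(x_n,y_n)\to(\bar x,\bar y)$ in $\operatorname{Gr}F$ and $x_n^*\in D^*F(x_n,y_n)(y_n^*)$.*

*(i) One has $\|x_n^*\|\le L\|y_n^*\|$ for all large $n$.*

*(ii) Assume $(D_X)$. If $y_n^*\to y^*$ and $x_n^*\xrightarrow{w^*}x^*$, then $x^*\in D^*F(\bar x,\bar y)(y^*)$.*

**Proof.** Let $(u^*,-v^*)$ be an $\eta$-normal to $\operatorname{Gr}F$ at $(x,y)\in U\times V$. For a unit vector $u$ and small $t>0$ there is $y_t\in F(x+tu)$ with $\|y_t-y\|\le Lt$. Testing the normal on the points $(x+tu,y_t)$ gives the standard estimate
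$$\|u^*\|\le L\|v^*\|+(1+L)\eta. \tag{3}$$

We may assume that $(x_n,y_n)\in U\times V$ for all $n$. For each $n$ choose
$$(x^*_{n,k},-y^*_{n,k})\in\widehat N_{\eta_{n,k}}(\operatorname{Gr}F,(x_{n,k},y_{n,k})),\qquad k\in\mathbb N,$$
which produce $(x_n^*,-y_n^*)$ as in Definition 2.1. Since $Y$ is finite dimensional, $y^*_{n,k}\to y_n^*$ in norm. After deleting finitely many terms for each $n$, we have $(x_{n,k},y_{n,k})\in U\times V$ and
$$\eta_{n,k}+\|(x_{n,k},y_{n,k})-(x_n,y_n)\|+\|y^*_{n,k}-y_n^*\|\le1/n\qquad\text{for all }k. \tag{4}$$
Applying (3) and letting $k\to\infty$ proves (i).

In the situation of (ii), the family $(x^*_{n,k}-x_n^*)$ is bounded by (3) and (4), and its rows are $w^*$-null. By $(D_X)$ it has a $w^*$-null diagonal. Along this diagonal $x^*_{n_j,k_j}\xrightarrow{w^*}x^*$. Together with (4), this gives $(x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))$. $\square$

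The next lemma turns a bounded sequence of functionals into gradients of a function, and controls all the limiting subgradients which result.

**Lemma 2.3** *Let $S\subset\mathbb R$ be a nonempty bounded set all of whose points are isolated. Let $(u_t^*)_{t\in S}$ be a bounded family in $X^*$ with $\langle u_t^*,e\rangle=0$. Put*
$$f_t(x):=\langle u_t^*,x\rangle+(s(x)-t)^2,\qquad f:=\inf_{t\in S}f_t .$$
*Then $f-s^2$ is concave and Lipschitz, and the following assertions hold.*

*(i) If $x\in X$ and $x^*\in\partial f(x)$, then there are $t_j\in S$ with*
$$f_{t_j}(x)\to f(x)\quad\text{and}\quad u^*_{t_j}+2(s(x)-t_j)e^*\xrightarrow{w^*}x^*.$$

*(ii) If $\tau\in\operatorname{cl}S$, then $f(\tau e)=0$ and*
$$\partial f(\tau e)=\{x^*\in X^*\mid \exists\, t_j\in S,\ t_j\to\tau,\ u^*_{t_j}\xrightarrow{w^*}x^*\}.$$

**Proof.** The function $c:=f-s^2$ is the infimum of the affine functions $f_t-s^2=\langle u_t^*-2te^*,\cdot\rangle+t^2$, whose slopes are bounded. Hence $c$ is concave and Lipschitz. Also, the functions $f_t$ and $f$ have a common Lipschitz constant on each bounded set.

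(i) Take $\eta_j$-normals $(p_j^*,-\lambda_j)\xrightarrow{w^*}(x^*,-1)$ to $\operatorname{Gr}f$ at $(x_j,f(x_j))$, where $x_j\to x$ and $\eta_j\to0$. We may assume $\lambda_j>0$. Then $x_j^*:=p_j^*/\lambda_j\xrightarrow{w^*}x^*$. By (1) and the differentiability of $s^2$, there are positive numbers $\beta_j\to0$ and $r_j\in(0,1]$ such that
$$c(x_j+u)\ge c(x_j)+\langle x_j^*-2s(x_j)e^*,u\rangle-\beta_j\|u\|\qquad\text{for }\|u\|\le r_j.$$
Choose $t_j\in S$ with $f_{t_j}(x_j)\le f(x_j)+\beta_jr_j$. Since $c\le f_{t_j}-s^2$,
$$c(x_j+u)\le c(x_j)+\beta_jr_j+\langle u^*_{t_j}-2t_je^*,u\rangle\qquad\text{for all }u.$$
Comparing these inequalities on the sphere $\|u\|=r_j$ yields
$$\|x_j^*-u^*_{t_j}-2(s(x_j)-t_j)e^*\|\le2\beta_j.$$
As $s(x_j)\to s(x)$, this gives the required $w^*$-convergence. The choice of $t_j$ and the common Lipschitz constant give $f_{t_j}(x)\to f(x)$.

(ii) We have $f_t(\tau e)=(\tau-t)^2$, so $f(\tau e)=0$. At $x=\tau e$, the sequence from (i) therefore satisfies $t_j\to\tau$. This proves the inclusion $\subset$.

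For the converse, fix $t\in S$. At $te$ the function $f_t$ vanishes, while all the other $f_{t'}$ exceed a fixed positive number, because $t$ is isolated. By the common Lipschitz bound, $f=f_t$ near $te$. Thus $f$ has Fréchet derivative $u_t^*$ at $te$, and the inclusion $\supset$ follows from Definition 2.1. $\square$

We can now prove the main result of this section.

**Theorem 2.4** *For a Banach space $X$ the following are equivalent:*

*(i) $(D_X)$ holds;*

*(ii) for every locally Lipschitz $f:X\to\mathbb R$, the relations $x_n\to x$, $x_n^*\xrightarrow{w^*}x^*$ and $x_n^*\in\partial f(x_n)$ imply $x^*\in\partial f(x)$;*

*(iii) the stationary points of every locally Lipschitz $f:X\to\mathbb R$ form a closed set;*

*(iv) $\partial f(x)$ is norm closed for every concave Lipschitz $f:X\to\mathbb R$ and every $x\in X$.*

**Proof.** Lemma 2.2 gives (i)$\Rightarrow$(ii), and (ii) implies both (iii) and (iv).

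Suppose that (i) fails. Take a bounded family $(u^*_{n,k})$ with $w^*$-null rows and no $w^*$-null diagonal. Deleting finitely many terms of each row, we may assume $|\langle u^*_{n,k},e\rangle|\le1/n$. Subtracting $\langle u^*_{n,k},e\rangle e^*$ then changes every row and every diagonal by a norm null sequence. So we may assume $\langle u^*_{n,k},e\rangle=0$.

To disprove (iii), put
$$t_{n,k}:=2^{-n}(1+2^{-k}). \tag{5}$$
These numbers are distinct and form a set $S$ of isolated points. Attach $u^*_{n,k}$ to $t_{n,k}$ and let $f$ be given by Lemma 2.3. We have $\lim_kt_{n,k}=2^{-n}$, whereas $t_{n_j,k_j}\to0$ forces $n_j\to\infty$. Hence
$$0\in\partial f(2^{-n}e)\ \text{ for all }n,\qquad 0\notin\partial f(0),\qquad \langle x^*,e\rangle=0\ \text{ for all }x^*\in\partial f(0). \tag{6}$$

To disprove (iv), we shift the rows, as is done in [13] and [1, Example 5.2]. Let $a^*$ be a nonzero member of the family and let $\sigma:\mathbb N^2\to\mathbb N$ be a bijection. Apply Lemma 2.3 with $u^*_{n,k}+a^*/n$ attached to the point $1/\sigma(n,k)$, and call the resulting function $\tilde f$. Then $a^*/n\in\partial\tilde f(0)$ for all $n$.

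If $0\in\partial\tilde f(0)$, there are indices with $\sigma(n_j,k_j)\to\infty$ and $u^*_{n_j,k_j}+a^*/n_j\xrightarrow{w^*}0$. Along a subsequence on which $n_j$ equals a fixed $n$, the limit would be $a^*/n\ne0$. Thus $n_j\to\infty$, and we obtain a $w^*$-null diagonal, a contradiction. So $\partial\tilde f(0)$ is not norm closed. This set is also the subdifferential at $0$ of the concave Lipschitz function $\tilde f-s^2$. $\square$

## 3 The vector and set-valued case

Let $K\subset Y$ and $Q\subset Z$ be closed, convex, pointed cones with nonempty interior, and let $K^*$, $Q^*$ be their positive dual cones. Both dual cones are nonzero. We fix $\kappa\in\operatorname{int}K$ and $q\in\operatorname{int}Q$, so that
$$\langle y^*,\kappa\rangle>0\ \text{ for }y^*\in K^*\setminus\{0\},\qquad\langle z^*,q\rangle>0\ \text{ for }z^*\in Q^*\setminus\{0\}. \tag{7}$$
For $F:X\rightrightarrows Y$ with closed graph, $g:X\to Z$ and $G:X\rightrightarrows Z$, we consider the two problems of [7, Section 4]:
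$$(\mathcal P_g)\qquad\min F(x)\ \text{ subject to }\ g(x)\in-Q,$$
$$(\mathcal P_G)\qquad\min F(x)\ \text{ subject to }\ 0\in G(x)+Q.$$

**Definition 3.1** [7, Definitions 4.5, 4.10] *Let $\varepsilon\ge0$ and $(x,y)\in\operatorname{Gr}F$.*

*(i) The pair $(x,y)$ is an $\varepsilon$-KKT point of $(\mathcal P_g)$ if $g(x)\in-Q$ and, for some $y^*\in K^*$ with $\|y^*\|=1$ and some $z^*\in Q^*$, the set*
$$D^*F(x,y)(y^*)+D^*g(x)(z^*)$$
*contains an element of norm at most $\varepsilon$.*

*(ii) It is an $\varepsilon$-KKT point of $(\mathcal P_G)$ if, for some $y^*\in K^*$ with $\|y^*\|=1$, some $z\in G(x)\cap(-Q)$ and some $z^*\in N(-Q,z)$, the set*
$$D^*F(x,y)(y^*)+D^*G(x,z)(z^*)$$
*contains an element of norm at most $\varepsilon$.*

We denote the sets of these points by $T_g(\varepsilon)$ and $T_G(\varepsilon)$, and speak of KKT points when $\varepsilon=0$. For either map $T$, the set $\operatorname{Limsup}_{\mu\to\varepsilon}T(\mu)$ consists of the norm limits of sequences $(x_n,y_n)\in T(\mu_n)$ with $0\le\mu_n\to\varepsilon$. The hypotheses of [7] at a point $(\bar x,\bar y)\in\operatorname{Gr}F$ are the following:

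$(H_g)$ $F$ is Lipschitz-like at $(\bar x,\bar y)$, $g$ is Lipschitz near $\bar x$, and the relations $z^*\in Q^*$, $0\in D^*g(\bar x)(z^*)$ imply $z^*=0$;

$(H_G)$ $F$ is Lipschitz-like at $(\bar x,\bar y)$, $G$ has closed graph and is uniformly bounded near $\bar x$, and $N(-Q,z)\cap\ker D^*G(\bar x,z)=\{0\}$ for every $z\in G(\bar x)\cap(-Q)$.

**Theorem 3.2** [7, Theorems 4.6, 4.11] *Let $X,Y,Z$ be finite dimensional and $\varepsilon\ge0$. If $(H_g)$ holds at $(\bar x,\bar y)\in\operatorname{Limsup}_{\mu\to\varepsilon}T_g(\mu)$, then $(\bar x,\bar y)\in T_g(\varepsilon)$. The same is true for $(H_G)$ and $T_G$.*

To see how far this theorem extends we need one more construction. Like Fitzpatrick's example, it uses $w^*$-null sequences of normals whose bounds grow from one sequence to the next.

**Lemma 3.3** *Let $W$ be infinite dimensional. There is a Lipschitz map $\varphi:\mathbb R\to W$ with $\varphi(0)=0$ and the following property. For every $X$ and all $a,b\in W$, the map $h(x):=b+s(x)a+\varphi(s(x))$ satisfies*
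$$\mathbb Re^*\subset D^*h(2^{-n}e)(w^*)\quad\text{and}\quad D^*h(0)(w^*)\subset\{\langle w^*,a\rangle e^*\}$$
*for all $n\in\mathbb N$ and $w^*\in W^*$.*

**Proof.** By the Josefson–Nissenzweig theorem [5, Chapter XII], $W^*$ contains a $w^*$-null sequence $(w_k^*)$ of unit vectors. Choose $w_k\in2\mathbb B_W$ with $\langle w_k^*,w_k\rangle=1$. Let $I_{n,k}\subset(2^{-n},2^{1-n})$ be pairwise disjoint open intervals containing the points $t_{n,k}$ of (5). Writing $|\cdot|$ for length, put
$$\varphi(t):=\sum_{n,k}|I_{n,k}\cap(-\infty,t)|\,\frac{w_k}{n}.$$
This map is $2$-Lipschitz on $\mathbb R$ and $(2/n)$-Lipschitz on $(-\infty,2^{1-n}]$. Its derivative on $I_{n,k}$ is $w_k/n$.

Fix $n$, $w^*$ and $\alpha\in\mathbb R$. For large $k$ the numbers
$$c_k:=\frac{\alpha-\langle w^*,a+w_k/n\rangle}{\langle w_k^*,a\rangle+1/n}$$
are defined and bounded. Hence $w^*+c_kw_k^*\xrightarrow{w^*}w^*$. The function $(w^*+c_kw_k^*)\circ h$ has Fréchet derivative $\alpha e^*$ at $t_{n,k}e$. Letting $k\to\infty$ gives $\alpha e^*\in D^*h(2^{-n}e)(w^*)$.

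Now let $(x_j^*,-v_j^*)\xrightarrow{w^*}(x^*,-w^*)$ be $\eta_j$-normals to $\operatorname{Gr}h$ at $(x_j,h(x_j))$, with $x_j\to0$ and $\eta_j\to0$. There are $\ell_j\to0$ such that $\varphi$ is $\ell_j$-Lipschitz near $s(x_j)$. If $L$ is a Lipschitz constant of $h$, then (1) gives
$$\|x_j^*-\langle v_j^*,a\rangle e^*\|\le\ell_j\|v_j^*\|+(1+L)\eta_j.$$
The sequence $(v_j^*)$ is bounded by the uniform boundedness principle. Therefore $x^*=\langle w^*,a\rangle e^*$. $\square$

The following classification is the main result of the paper.

**Theorem 3.4** *For $X,Y,Z,K,Q$ as above, the following are equivalent:*

*(i) for all $F$, $g$ and $\varepsilon\ge0$, every point of $\operatorname{Limsup}_{\mu\to\varepsilon}T_g(\mu)$ at which $(H_g)$ holds belongs to $T_g(\varepsilon)$;*

*(ii) for all single-valued locally Lipschitz $F$ and $g$, every limit of KKT points of $(\mathcal P_g)$ at which $(H_g)$ holds is a KKT point;*

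*(iii) $Y$ and $Z$ are finite dimensional, and $(A_X)$ and $(D_X)$ hold.*

**Proof.** It is clear that (i) implies (ii).

Assume (iii). To prove (i) we follow the two steps of [7], using Lemma 2.2 to pass to limits. Let $(x_n,y_n)\in T_g(\mu_n)$ converge to a point $(\bar x,\bar y)$ at which $(H_g)$ holds, and let $\mu_n\to\varepsilon$. By continuity, $g(\bar x)\in-Q$. Choose unit vectors $y_n^*\in K^*$, multipliers $z_n^*\in Q^*$ and
$$u_n^*\in D^*F(x_n,y_n)(y_n^*),\qquad v_n^*\in D^*g(x_n)(z_n^*),\qquad\|u_n^*+v_n^*\|\le\mu_n.$$
By Lemma 2.2(i), $(u_n^*)$ is bounded, and hence so is $(v_n^*)$.

Suppose that $(z_n^*)$ is unbounded. Along a subsequence, $v_n^*/\|z_n^*\|\to0$ and $z_n^*/\|z_n^*\|$ converges to a unit vector $z^*\in Q^*$. Lemma 2.2(ii), applied to $g$, gives $0\in D^*g(\bar x)(z^*)$, contrary to $(H_g)$.

So $(z_n^*)$ is bounded. Using $(A_X)$, we pass to a subsequence with $y_n^*\to y^*$, $z_n^*\to z^*$, $u_n^*\xrightarrow{w^*}u^*$ and $v_n^*\xrightarrow{w^*}v^*$. Then $y^*\in K^*$, $\|y^*\|=1$, $z^*\in Q^*$ and $\|u^*+v^*\|\le\varepsilon$. Two separate applications of Lemma 2.2(ii) give $u^*\in D^*F(\bar x,\bar y)(y^*)$ and $v^*\in D^*g(\bar x)(z^*)$. This proves (i).

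It remains to show that (ii) fails whenever (iii) does. In each of four cases we construct KKT points $(x_n,F(x_n))$ with $x_n\to0$, such that $(0,F(0))$ satisfies $(H_g)$ and is not a KKT point. Fix a unit vector $y_0^*\in K^*$ and put
$$g_0(x):=(s(x)-1)q.$$
For this constraint all points near $0$ are feasible, and $D^*g_0(x)(z^*)=\{\langle z^*,q\rangle e^*\}$. By (7), $g_0$ satisfies the qualification condition in $(H_g)$.

*Case 1: $\dim Y=\infty$.* Let $g=g_0$, and let $F$ be the map $h$ of Lemma 3.3 with $W=Y$, $a=\kappa$, $b=0$. The points $x_n=2^{-n}e$ give KKT points with multipliers $(y_0^*,0)$. The KKT condition at $0$ would imply
$$\langle y^*,\kappa\rangle+\langle z^*,q\rangle=0 \tag{8}$$
with $y^*\in K^*\setminus\{0\}$ and $z^*\in Q^*$. This contradicts (7).

*Case 2: $\dim Z=\infty$.* Let $F(x)=s(x)\kappa$, and let $g$ be the map $h$ of Lemma 3.3 with $W=Z$, $a=q$, $b=-q$. The lemma and (7) give $(H_g)$ at $0$. Since $g(0)\in-\operatorname{int}Q$, the points $x_n=2^{-n}e$ are feasible for large $n$. They give KKT points with multipliers $(y_0^*,0)$, because $-\langle y_0^*,\kappa\rangle e^*\in D^*g(x_n)(0)$. At $0$ the KKT condition again implies (8).

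*Case 3: $(D_X)$ fails.* Let $g=g_0$ and $F=f(\cdot)\kappa$, with $f$ as in (6). By (2), the points $x_n=2^{-n}e$ give KKT points with multipliers $(y_0^*,0)$. The KKT condition at $0$ reads
$$\langle y^*,\kappa\rangle x^*+\langle z^*,q\rangle e^*=0\qquad\text{for some }x^*\in\partial f(0).$$
Evaluating at $e$ gives $\langle z^*,q\rangle=0$. Then $x^*=0$, contrary to (6).

*Case 4: $(A_X)$ fails.* Take a bounded sequence $(u_n^*)$ with no $w^*$-convergent subsequence. Subtracting $\langle u_n^*,e\rangle e^*$ preserves this property, so assume $\langle u_n^*,e\rangle=0$. Let $f_+$ and $f_-$ be given by Lemma 2.3 with $u_n^*$ and $-u_n^*$, respectively, attached to $1/n$. Put $F=f_+(\cdot)\kappa$, $g=f_-(\cdot)q$ and $x_n=e/n$. Then
$$g(x_n)=0,\qquad \pm u_n^*\in\partial f_\pm(x_n),\qquad \partial f_\pm(0)=\emptyset.$$
Choose $z_0^*\in Q^*$ with $\langle z_0^*,q\rangle=\langle y_0^*,\kappa\rangle$. By (2), each $x_n$ gives a KKT point with multipliers $(y_0^*,z_0^*)$. By (2) and (7), the sets $D^*F(0)(y^*)$ and $D^*g(0)(z^*)$ are empty for all nonzero $y^*\in K^*$ and $z^*\in Q^*$. So $(H_g)$ holds at $0$ and the KKT condition fails there. $\square$

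Every Asplund space satisfies $(A_X)$ (see [5, Chapter XIII]). This gives the following consequence.

**Corollary 3.5** *Let $X$ be Asplund and let $Y,Z$ be finite dimensional. Then assertion (i) of Theorem 3.4 is equivalent to each assertion of Theorem 2.4.*

**Remark 3.6** *Definition 3.1(i) has no complementarity condition. Theorem 3.4 remains true if $\langle z^*,g(x)\rangle=0$ is added to it. This equality passes to the limit in the proof of (i), and the multipliers at $x_n$ satisfy it in all four counterexamples.*

For set-valued constraints, Theorem 3.2 admits no infinite dimensional extension under the same hypotheses.

**Theorem 3.7** *For $X,Y,Z,K,Q$ as above, the following are equivalent:*

*(i) for all $F$, $G$ and $\varepsilon\ge0$, every point of $\operatorname{Limsup}_{\mu\to\varepsilon}T_G(\mu)$ at which $(H_G)$ holds belongs to $T_G(\varepsilon)$;*

*(ii) for all $F$ and $G$, every limit of KKT points of $(\mathcal P_G)$ at which $(H_G)$ holds is a KKT point;*

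*(iii) $X$, $Y$ and $Z$ are finite dimensional.*

**Proof.** Theorem 3.2 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear.

If $Y$ or $Z$ is infinite dimensional, use the data of Case 1 or Case 2 with $G(x)=\{g(x)\}$. There $g(0)=-q$ and $N(-Q,-q)=\{0\}$, so $(H_G)$ holds at $0$. The multipliers $(y_0^*,0)$ at $x_n$ are admissible in Definition 3.1(ii), and (8) still excludes the KKT condition at $0$.

If $X$ is infinite dimensional, take $\varphi$ from Lemma 3.3 with $W=\ker e^*$. The isomorphism $(t,w)\mapsto te+w$ of $\mathbb R\times W$ onto $X$ carries $\operatorname{Gr}\varphi$ onto a closed set $\Omega$, and
$$x^*\in N(\Omega,te+\varphi(t))\iff\langle x^*,e\rangle\in D^*\varphi(t)(-x^*|_W).$$
Put $x_n=2^{-n}e+\varphi(2^{-n})$, so that $x_n\to0$. Apply Lemma 3.3 with decision space $\mathbb R$ and $a=b=0$. It shows that $\mathbb Re^*\subset N(\Omega,x_n)$, while every element of $N(\Omega,0)$ vanishes at $e$.

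Define $F(x)=s(x)\kappa$. Let $G(x)=\{q,-q\}$ for $x\in\Omega$ and $G(x)=\{q\}$ otherwise. This map is bounded and has closed graph. Since $q\notin-Q$ and $N(-Q,-q)=\{0\}$, the feasible set is $\Omega$ and $(H_G)$ holds at $0$. Moreover, $D^*G(x,-q)(0)=N(\Omega,x)$ for $x\in\Omega$. The KKT condition thus reduces to $-e^*\in N(\Omega,x)$. It holds at every $x_n$ and fails at $0$. $\square$

## 4 The nonseparable case

We call $X$ *KKT-stable* if $(A_X)$ and $(D_X)$ hold. By Theorem 3.4, these are exactly the decision spaces to which the stability theorem for $(\mathcal P_g)$ extends when $Y$ and $Z$ are finite dimensional. Separable spaces are KKT-stable, since their dual balls are $w^*$ compact and metrizable. In this section we examine nonseparable spaces.

A topological space is *Fréchet–Urysohn* if every point in the closure of a subset is the limit of a sequence from that subset. It is *sequential* if every sequentially closed subset is closed. The first property implies the second, and a compact Hausdorff sequential space is sequentially compact. Part (i) below is a version for dual balls of an argument of Nyikos [13]; see also [8, Proposition 4.5].

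**Proposition 4.1** *(i) Suppose that $(\mathbb B_{X^*},w^*)$ is sequential. Then $X$ is KKT-stable if and only if this ball is Fréchet–Urysohn.*

*(ii) If every countable subset of $\mathbb B_{X^*}$ has metrizable $w^*$-closure, then $X$ is KKT-stable.*

**Proof.** (i) Assumption $(A_X)$ holds automatically. Assume $(D_X)$ and let $M\subset\mathbb B_{X^*}$. Suppose that $x^*_{n,k}\in M$, $w^*\text{-}\lim_kx^*_{n,k}=x_n^*$ and $x_n^*\xrightarrow{w^*}x^*$. Applying $(D_X)$ to $(x^*_{n,k}-x_n^*)$ gives a sequence in $M$ converging to $x^*$. Hence the set of limits of sequences from $M$ is sequentially closed, and therefore closed. So the ball is Fréchet–Urysohn.

Conversely, let the ball be Fréchet–Urysohn, and let $(x^*_{n,k})$ be bounded with $w^*$-null rows. Fix $a^*\ne0$. After deleting finitely many terms of each row, all the functionals $x^*_{n,k}+a^*/n$ are nonzero. They form a bounded set with $0$ in its $w^*$-closure, so some sequence $x^*_{n_j,k_j}+a^*/n_j$ is $w^*$-null. Each shifted row, together with its limit, is a compact set not containing $0$. Hence $n_j\to\infty$, and $(x^*_{n_j,k_j})$ is a $w^*$-null diagonal.

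(ii) Both assumptions concern bounded countable sets of functionals, and both hold inside a compact metrizable set. $\square$

**Corollary 4.2** *(i) All WCG spaces and the space $C[0,\omega_1]$ are KKT-stable.*

*(ii) The dual of a separable Banach space $E$ is KKT-stable if and only if $E$ contains no isomorphic copy of $\ell_1$. In particular, $\ell_\infty$ and $L_\infty[0,1]$ are not KKT-stable.*

*(iii) The Johnson–Lindenstrauss space $JL_2$ built on an infinite maximal almost disjoint family is Asplund and is not KKT-stable.*

**Proof.** (i) The dual ball of a WCG space is Fréchet–Urysohn (see [10]). Every element of $C[0,\omega_1]^*$ is a measure carried by a countable set. A countable family of them is therefore carried by a countable compact set $L=[0,\alpha]\cup\{\omega_1\}$. The dual ball of $C(L)$ is compact and metrizable, so Proposition 4.1(ii) applies.

(ii) If $E$ contains no copy of $\ell_1$, then $(\mathbb B_{E^{**}},w^*)$ is Fréchet–Urysohn by the theorems of Odell–Rosenthal [15] and Bourgain–Fremlin–Talagrand [4]. Otherwise $E$ contains a bounded sequence with no weakly Cauchy subsequence, and $(A_{E^*})$ fails.

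(iii) The space $JL_2$ has an equivalent Fréchet differentiable norm [9], so it is Asplund. Its dual ball is sequential and not Fréchet–Urysohn [10, Section 3]. $\square$

We next determine how large a counterexample must be. The density $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$. For $\nu,\nu'\in\mathbb N^{\mathbb N}$, write $\nu\le^*\nu'$ if $\nu(n)\le\nu'(n)$ for all large $n$. The *bounding number* $\mathfrak b$ is the least cardinality of a subset of $\mathbb N^{\mathbb N}$ with no $\le^*$ upper bound. The *splitting number* $\mathfrak s$ equals the least cardinality of a set $\Gamma$ for which $[-1,1]^\Gamma$ is not sequentially compact. Both lie between $\aleph_1$ and $2^{\aleph_0}$, and both equal $2^{\aleph_0}$ under Martin's axiom; see [2].

For a family $\mathcal A$ of subsets of a countably infinite set $I$, let $X_{\mathcal A}$ be the closed linear span in $\ell_\infty(I)$ of $c_0(I)$ and the indicator functions $1_A$, $A\in\mathcal A$. Spaces of this kind go back to [9]. Let $\delta_i\in X_{\mathcal A}^*$ be evaluation at $i$. Testing on the generators shows that, for pairwise distinct $i_j$,
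$$\delta_{i_j}\xrightarrow{w^*}0\iff\text{each }A\in\mathcal A\text{ contains only finitely many }i_j. \tag{9}$$
We include a proof of the following standard fact.

**Lemma 4.3** *The space $X_{\mathcal A}$ is Asplund in each of the following cases:*

*(a) $\mathcal A$ is almost disjoint, that is, distinct members have finite intersection;*

*(b) $\mathcal A=\{A_\alpha\}$ is indexed by ordinals and $A_\alpha\setminus A_\beta$ is finite for $\alpha<\beta$.*

**Proof.** It suffices to show that every separable subspace has separable dual. Such a subspace lies in the closed span $E$ of the constants, $c_0(I)$ and $\{1_A\mid A\in\mathcal C\}$, for some countable $\mathcal C\subset\mathcal A$. In both cases $E$ is a closed unital subalgebra of $\ell_\infty(I)$. Hence $E$ is isometric to $C(L)$, where $L$ is the compact space of its nonzero multiplicative linear functionals.

Let $\chi\in L$. It takes only the values $0$ and $1$ on indicators. If $\chi(1_{\{i\}})=1$ for some $i$, then $\chi$ is evaluation at $i$. Otherwise $\chi$ vanishes on $c_0(I)$ and is determined by the values $\chi(1_A)$, $A\in\mathcal C$. In case (a) at most one of these values is $1$. In case (b) they are nondecreasing in the index, so they are determined by the first index, if any, at which the value is $1$. Thus $L$ is countable, and $E^*=\ell_1(L)$ is separable. $\square$

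The use of $\mathfrak b$ in the next proof follows its use for the properties $\alpha_i$ in general topology [14]; compare also the example on an $\ell_1$-space in [1, Example 5.2].

**Theorem 4.4** *(i) The least density of an Asplund space which is not KKT-stable is $\mathfrak b$.*

*(ii) The least density of a Banach space which is not KKT-stable is $\min\{\mathfrak b,\mathfrak s\}$. The space $\ell_1(\Gamma)$ is KKT-stable if and only if $|\Gamma|<\min\{\mathfrak b,\mathfrak s\}$.*

**Proof.** We begin with the lower bounds. Let $\Delta$ be a dense subset of $\mathbb B_X$ of cardinality $\operatorname{dens}X$. The dual ball is homeomorphic to a closed subset of $[-1,1]^\Delta$. So $\operatorname{dens}X<\mathfrak s$ implies $(A_X)$.

Suppose that $\operatorname{dens}X<\mathfrak b$, and let $(x^*_{n,k})$ be bounded with $w^*$-null rows. For $x\in\Delta$ choose $\nu_x\in\mathbb N^{\mathbb N}$ such that $|\langle x^*_{n,k},x\rangle|\le1/n$ whenever $k\ge\nu_x(n)$. There is $\nu$ with $\nu_x\le^*\nu$ for all $x\in\Delta$. The bounded sequence $(x^*_{n,\nu(n)})$ tends to zero on $\Delta$, so it is $w^*$-null. Thus $(D_X)$ holds. Since Asplund spaces satisfy $(A_X)$, both lower bounds follow.

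For the examples, enumerate an unbounded subset of $\mathbb N^{\mathbb N}$ as $\{\rho_\alpha\mid\alpha<\mathfrak b\}$. Recursively choose an increasing function $\nu_\alpha$ which is a $\le^*$ upper bound of $\rho_\alpha$ and of all $\nu_\beta$ with $\beta<\alpha$. This is possible because fewer than $\mathfrak b$ functions are involved at each step. Put
$$A_\alpha:=\{(n,k)\in\mathbb N^2\mid k\le\nu_\alpha(n)\},\qquad\mathcal A:=\{A_\alpha\mid\alpha<\mathfrak b\}.$$
By Lemma 4.3(b), $X_{\mathcal A}$ is Asplund, and its density is at most $\mathfrak b$. By (9), the family $(\delta_{(n,k)})$ has $w^*$-null rows.

Suppose that it has a $w^*$-null diagonal. We may assume that $(n_j)$ is strictly increasing. By (9), for each $\alpha$ we have $k_j>\nu_\alpha(n_j)$ for all large $j$. Let $j(n)$ be the least $j$ with $n_j\ge n$. Then, for each $\alpha$,
$$\nu_\alpha(n)\le\nu_\alpha(n_{j(n)})<k_{j(n)}\qquad\text{for all large }n.$$
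So $n\mapsto k_{j(n)}$ is a $\le^*$ upper bound of all the $\rho_\alpha$, a contradiction. Hence $X_{\mathcal A}$ fails the diagonal condition, and (i) is proved.

Finally, the dual ball of $\ell_1(\Gamma)$ is $[-1,1]^\Gamma$ with the product topology. If $|\Gamma|\ge\mathfrak s$, it is not sequentially compact. If $|\Gamma|\ge\mathfrak b$, regard the ordinals $\alpha<\mathfrak b$ as elements of $\Gamma$. Put $x^*_{n,k}(\alpha):=1_{A_\alpha}(n,k)$, with all other coordinates zero. The argument just given shows that this family has $w^*$-null rows and no $w^*$-null diagonal. This proves (ii). $\square$

**Corollary 4.5** *If ZFC is consistent, it neither proves nor refutes either of the following statements:*

*(i) every Asplund space of density $\aleph_1$ is KKT-stable;*

*(ii) the stationary points of every locally Lipschitz function on $\ell_1(\omega_1)$ form a closed set.*

**Proof.** By Theorem 2.4 and the proof of Theorem 4.4, each statement is equivalent to $\mathfrak b>\aleph_1$. This inequality fails under the continuum hypothesis, and it holds under Martin's axiom together with $2^{\aleph_0}>\aleph_1$. $\square$

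Our last result shows that on an Asplund space the stationary set need not even be Borel. The stationary points of $f$ are precisely the KKT points of $(\mathcal P_G)$ with $F=f(\cdot)\kappa$ and the inactive constraint $G\equiv\{-q\}$, after identifying $x$ with $(x,F(x))$.

**Theorem 4.6** *Let $B$ be any subset of the Cantor set $C\subset[0,1]$. There are an Asplund space $X$, a unit vector $e\in X$ and a function on $X$ whose set of stationary points is exactly $\{\tau e\mid\tau\in B\}$. The function is the sum of a concave Lipschitz function and a function of class $C^1$.*

**Proof.** For each $n$ choose a finite subset of $\mathbb R\setminus C$ at Hausdorff distance less than $1/n$ from $C$, and let $S$ be the union of these sets. Then $S$ is bounded, its points are isolated, and its set of accumulation points is $C$.

Consider the almost disjoint families of infinite subsets of $S$ in which each member converges to a point of $C\setminus B$. By Zorn's lemma there is a maximal one, $\mathcal A$. Let $t_j\in S$ be distinct points converging to $\tau\in C$. If $\tau\in B$, each member of $\mathcal A$ contains only finitely many $t_j$, since it converges to another point. If $\tau\notin B$, some member contains infinitely many $t_j$, by maximality. So (9) gives
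$$\delta_{t_j}\xrightarrow{w^*}0\iff\tau\in B. \tag{10}$$

Put $X:=\mathbb R\times X_{\mathcal A}$, which is Asplund by Lemma 4.3(a). Take $e=(1,0)$, $e^*=(1,0)$ and $u_t^*=(0,\delta_t)$, and let $f$ be given by Lemma 2.3. Choose $\gamma_t>0$ with $\sum_{t\in S}\gamma_t<1$ and put
$$\theta(w):=\sum_{t\in S}\gamma_t\sqrt{1+w(t)^2},\qquad\Phi(\tau,w):=f(\tau,w)+\theta(w).$$
The function $\theta$ is of class $C^1$ on $X_{\mathcal A}$, with
$$\nabla\theta(w)=\sum_{t\in S}\frac{\gamma_t\,w(t)}{\sqrt{1+w(t)^2}}\,\delta_t,\qquad\|\nabla\theta(w)\|<1.$$
Thus $\Phi=(f-s^2)+(s^2+\theta)$ has the required form.

If $\tau\in B$, then $0\in\partial f(\tau e)$ by (10) and Lemma 2.3(ii). Since $\nabla\theta(0)=0$, the point $\tau e$ is stationary for $\Phi$.

Conversely, let $(\tau,w)$ be stationary for $\Phi$. Then $(0,-\nabla\theta(w))\in\partial f(\tau,w)$. Lemma 2.3(i) provides $t_j\in S$ with $t_j\to\tau$ and $\delta_{t_j}\xrightarrow{w^*}-\nabla\theta(w)$. No point $t$ occurs infinitely often in this sequence, because $\|\delta_t\|=1>\|\nabla\theta(w)\|$. We may therefore take the $t_j$ distinct, and then $\tau\in C$. Evaluating the limit at $1_{\{t\}}$ gives $w(t)=0$ for every $t\in S$. Hence $w=0$ and $\delta_{t_j}\xrightarrow{w^*}0$. By (10), $\tau\in B$. $\square$
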